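# On the generalized Jacobian of the fused lasso proximal mapping: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Sun and Toh [arXiv:1706.08732] constructed a computable generalized Jacobian for the proximal mapping of the fused lasso regularizer. Their main theorem says that this multifunction is upper semicontinuous, consists of symmetric positive semidefinite matrices, and linearizes the proximal mapping exactly near every point. We give a short self-contained proof, in which one orthogonal decomposition replaces the sensitivity theory of quadratic programming and the nonsmooth chain rule. The symmetry assertion, as printed in the preprint, fails at certain ties. We determine exactly which matrices violate it, prove all the other assertions as printed, and prove the whole theorem once those matrices are discarded. The convergence theorem for the associated Newton method then follows directly.

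**Keywords:** Fused lasso, proximal mapping, generalized Jacobian, semismooth Newton method

## 1 Introduction

For parameters $\lambda_1,\lambda_2\ge 0$, the fused lasso regularizer [11] is the function
$$p(x):=\lambda_1\|x\|_1+\lambda_2\|Bx\|_1,\qquad x\in\Re^n,$$
where $(Bx)_j=x_j-x_{j+1}$ for $j=1,\dots,n-1$. Newton methods for problems regularized by $p$ need a substitute for the derivative of the proximal mapping $\mathrm{Prox}_p$. Li, Sun and Toh [6] proposed an explicit multifunction $\mathcal M$ for this purpose, whose definition is recalled in Section 3. Their main theorem [6, Theorem 1] asserts that $\mathcal M$ is upper semicontinuous with nonempty compact values, that its elements are symmetric and positive semidefinite, and that every $v\in\Re^n$ has a neighborhood $W$ such that
$$\mathrm{Prox}_p(w)-\mathrm{Prox}_p(v)=M(w-v),\qquad \forall\, w\in W,\ M\in\mathcal M(w). \tag{1}$$

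The proof in [6] starts from the sensitivity lemma of Han and Sun [5] for projectors onto polyhedral sets, as developed in [7]. That lemma is transferred to strongly convex quadratic programs by a change of variables, rewritten through a pseudo-inverse identity, and applied to a dual problem. The resulting Jacobian is carried back to the primal problem and computed block by block, and a chain rule [3, Theorem 7.5.17] finishes the argument. Lin, Liu, Sun and Toh [8] also rely on the Han–Sun lemma and this chain rule for the clustered lasso. The later treatments known to us, such as [15, 2, 13], quote the theorem of [6] or [8].

In this paper we show that the Jacobian of the dual solution is not needed. The primal and dual solutions of the total variation problem satisfy $v=x(v)+B^Tz(v)$. For $w$ near $v$, the two terms of
$$w-v=\big(x(w)-x(v)\big)+B^T\big(z(w)-z(v)\big) \tag{2}$$
lie in an explicit subspace and in its orthogonal complement, respectively. The first term is therefore an orthogonal projection of $w-v$, and (1) follows. The only facts used without proof are first-order optimality conditions, the continuity of the projection onto a closed convex set, and basic properties of the pseudo-inverse.

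The closest earlier argument is that of Tibshirani and Taylor [12]. They use the same primal-dual relations and the same projector to find the divergence of the generalized lasso fit at almost every point; see also [1] for the weak Jacobian in the total variation case. Identity (1) asks for more, since it concerns every $v$ and every admissible index set at nearby points. Our choice of $W$, by discarding finitely many closed sets, is a standard device for piecewise affine maps, and the local inclusion that it yields has its counterpart in [5].

One assertion of [6, Theorem 1] cannot be proved as printed: $\mathcal M(v)$ may contain matrices that are neither symmetric nor positive semidefinite (Example 1). The remedy is to keep only the symmetric elements, a restriction that [8] already builds into its definition for the clustered lasso. We prove the entire theorem for this subfamily, which is the largest one for which it can hold. We prove all the remaining assertions, including (1), for the unrestricted $\mathcal M$ as well. Throughout, [6] means the first arXiv version, and we make no claim about the wording of the journal version.

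Section 2 contains two elementary lemmas, and Section 3 proves the main theorem. Section 4, which is not needed for that proof, applies the theorem to the Newton method of [6]. Section 5 concludes.

As for notation, $N^\dagger$, $\mathrm{Ran}(N)$ and $\mathrm{Null}(N)$ are the Moore–Penrose pseudo-inverse, the range and the null space of a matrix $N$. We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $e_i$ for the $i$th unit vector, and $\mathrm{supp}(u)$ for $\{j\mid u_j\neq0\}$. For a convex function $q$, the point $u=\mathrm{Prox}_q(v)$ minimizes $q+\frac12\|\cdot-v\|^2$ and is characterized by $v-u\in\partial q(u)$. The B-subdifferential $\partial_BF(x)$ is the set of limits of Jacobians $F'(x^k)$ along points of differentiability $x^k\to x$.

## 2 Two preliminary results

Both lemmas in this section are known. We include their proofs so that the whole argument can be checked here.

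### 2.1 The proximal mapping of $p$

The soft-thresholding map $S:=\mathrm{Prox}_{\lambda_1\|\cdot\|_1}$ applies the nondecreasing function $s(t)=\mathrm{sign}(t)\max(|t|-\lambda_1,0)$ to each coordinate. If $\lambda_1>0$, we call the closed intervals
$$(-\infty,-\lambda_1],\qquad[-\lambda_1,\lambda_1],\qquad[\lambda_1,\infty)$$
the *pieces* of $s$. On them $s$ is affine with slopes $1,0,1$. If $\lambda_1=0$, the only piece is $\Re$, with slope $1$. The map $S$ is differentiable exactly where every coordinate is interior to a piece, and the coordinates can be perturbed independently. Hence
$$\partial_BS(x)=\{\mathrm{Diag}(\theta)\mid \text{each }\theta_i\text{ is the slope of a piece containing }x_i\}. \tag{3}$$

Since $B^T$ is injective, we may define
$$z(v):=\operatorname{argmin}\Big\{\tfrac12\|v-B^Tz\|^2\ \Big|\ \|z\|_\infty\le\lambda_2\Big\},\qquad x(v):=v-B^Tz(v).$$
The formula for $\mathrm{Prox}_p$ below is due to Friedman et al. [4]. For its proof by monotonicity, see [14] and [10, Appendix D.2].

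**Lemma 1.** *The maps $x(\cdot)$ and $z(\cdot)$ are continuous, and*
$$z_j(v)=\lambda_2\,\mathrm{sign}\big((Bx(v))_j\big)\quad\text{whenever }(Bx(v))_j\ne0. \tag{4}$$
*Moreover, $\mathrm{Prox}_p(v)=S(x(v))$ for all $v\in\Re^n$.*

*Proof.* The vector $B^Tz(v)$ is the projection of $v$ onto a fixed compact convex set, and $B^T$ is injective. This gives the continuity. Now fix $v$ and write $x=x(v)$, $z=z(v)$. The objective defining $z$ has gradient $-Bx$ at $z$. So $z$ maximizes $\langle Bx,\cdot\rangle$ over the box, which gives (4).

Let $u=S(x)$. As $s$ is nondecreasing, every nonzero $(Bu)_j$ has the sign of $(Bx)_j$. Thus $\langle z,Bu\rangle=\lambda_2\|Bu\|_1$ by (4), while $\langle z,Bu'\rangle\le\lambda_2\|Bu'\|_1$ for all $u'$. Hence $B^Tz$ is a subgradient of $\lambda_2\|B\cdot\|_1$ at $u$. By the definition of $S$, the vector $x-u$ is a subgradient of $\lambda_1\|\cdot\|_1$ at $u$. Adding the two gives $v-u\in\partial p(u)$. □

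Taking $\lambda_1=0$ shows that $x(v)=\mathrm{Prox}_{\lambda_2\|B\cdot\|_1}(v)$. Thus $x(v)$ and $z(v)$ are the vectors denoted by $x_{\lambda_2}(v)$ and $z_{\lambda_2}(Bv)$ in [6].

### 2.2 An averaging projector

For $K\subseteq\{1,\dots,n-1\}$, let $\Sigma_K$ be the diagonal matrix whose $j$th diagonal entry is $0$ for $j\in K$ and $1$ for $j\notin K$. Put
$$P_K:=I_n-B^T(\Sigma_KBB^T\Sigma_K)^\dagger B,\qquad L_K:=\{d\in\Re^n\mid (Bd)_j=0\ \ \forall j\notin K\}.$$
Cutting $\{1,\dots,n\}$ between $j$ and $j+1$ for each $j\in K$ divides it into intervals, which we call the *blocks* of $K$. The subspace $L_K$ consists of the vectors that are constant on each block. The next lemma is a coordinate-free form of the block formula in [6, Proposition 6]; compare [7, Lemma 1].

**Lemma 2.** *$P_K$ is the orthogonal projector onto $L_K$. That is, it replaces each coordinate of a vector by the average over its block.*

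*Proof.* Let $C=\Sigma_KB$, so that $L_K=\mathrm{Null}(C)$. The symmetric matrix $(CC^T)^\dagger$ has range $\mathrm{Ran}(C)\subseteq\mathrm{Ran}(\Sigma_K)$, so multiplying it by $\Sigma_K$ on either side does not change it. Therefore $P_K=I_n-C^T(CC^T)^\dagger C=I_n-C^\dagger C$, which is the orthogonal projector onto $\mathrm{Null}(C)$. □

## 3 The generalized Jacobian of $\mathrm{Prox}_p(\cdot)$

In this section we recall the multifunction of [6] and prove the main theorem. For $v\in\Re^n$, let $\mathcal K(v)$ be the collection of sets $K\subseteq\{1,\dots,n-1\}$ such that
$$(Bx(v))_j=0\quad\forall j\notin K,\qquad |z_j(v)|=\lambda_2\quad\forall j\in K.$$
The multifunction defined in [6, (19)] and its symmetric part are
$$\mathcal M(v):=\{\Theta P_K\mid \Theta\in\partial_BS(x(v)),\ K\in\mathcal K(v)\},\qquad \mathcal M_s(v):=\mathcal M(v)\cap\mathcal S^n.$$
The two sets can differ.

**Example 1.** Let $n=2$, $\lambda_1=\lambda_2=1$ and $v=(1,1)^T$. Then $z(v)=0$, $x(v)=v$ and $\mathcal K(v)=\{\emptyset\}$. By (3), $\mathrm{Diag}(1,0)\in\partial_BS(x(v))$, and so
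$$M=\mathrm{Diag}(1,0)\,P_\emptyset=\frac12\begin{bmatrix}1&1\\0&0\end{bmatrix}\in\mathcal M(v).$$
This matrix is not symmetric, and $\langle d,Md\rangle=-1/2$ for $d=(1,-2)^T$.

**Theorem 1.** *Let $\lambda_1,\lambda_2\ge0$ and $v\in\Re^n$.*

(i) *There is a neighborhood $W$ of $v$ such that, for all $w\in W$, we have $\mathcal M(w)\subseteq\mathcal M(v)$ and*
$$\mathrm{Prox}_p(w)-\mathrm{Prox}_p(v)=M(w-v),\qquad\forall M\in\mathcal M(w).$$

(ii) *Let $M=\Theta P_K$ with $\Theta=\mathrm{Diag}(\theta)\in\partial_BS(x(v))$ and $K\in\mathcal K(v)$. If $\theta$ is constant on each block of $K$, then $M$ is an orthogonal projector. Otherwise $M$ is neither symmetric nor positive semidefinite. In particular, $0\preceq M\preceq I_n$ for all $M\in\mathcal M_s(v)$.*

(iii) *Both $\mathcal M$ and $\mathcal M_s$ are upper semicontinuous, with nonempty finite (hence compact) values.*

*Proof.* (i) Consider the following conditions on a point $w$, for all indices $i,j$ and all pieces $J$ of $s$:
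$$(Bx(w))_j=0,\qquad z_j(w)=\lambda_2,\qquad z_j(w)=-\lambda_2,\qquad x_i(w)\in J.$$
By Lemma 1 they define finitely many closed sets. Remove from $\Re^n$ those sets that do not contain $v$. What remains is an open neighborhood $W$ of $v$, and *each condition that holds at a point of $W$ also holds at $v$.*

Let $w\in W$, $K\in\mathcal K(w)$ and $\Theta=\mathrm{Diag}(\theta)\in\partial_BS(x(w))$. By the choice of $W$,

- (a) $(Bx(w))_j=(Bx(v))_j=0$ for $j\notin K$;
- (b) $z_j(w)=z_j(v)\in\{\lambda_2,-\lambda_2\}$ for $j\in K$;
- (c) for each $i$, the numbers $x_i(w)$ and $x_i(v)$ lie in a common piece of slope $\theta_i$.

Thus $K\in\mathcal K(v)$ and $\Theta\in\partial_BS(x(v))$, which proves the inclusion.

Now put $\Delta x=x(w)-x(v)$ and $\Delta z=z(w)-z(v)$, so that $w-v=\Delta x+B^T\Delta z$. By (a), $\Delta x\in L_K$. By (b), $B^T\Delta z\perp L_K$, because for $d\in L_K$ the vectors $Bd$ and $\Delta z$ have disjoint supports. Hence $\Delta x=P_K(w-v)$ by Lemma 2. Lemma 1 and (c) now give
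$$\mathrm{Prox}_p(w)-\mathrm{Prox}_p(v)=S(x(w))-S(x(v))=\Theta\,\Delta x=\Theta P_K(w-v).$$

(ii) If $\theta$ is constant on each block, then the orthogonal projectors $\Theta$ and $P_K$ commute, so their product is an orthogonal projector. Otherwise some block $G$ contains indices $i,l$ with $\theta_i=1$ and $\theta_l=0$. Then $M_{il}=1/|G|$ and $M_{li}=0$. Also, $d=e_i-2e_l$ gives $\langle d,Md\rangle=(P_Kd)_i=-1/|G|<0$.

(iii) There are finitely many pairs $(\Theta,K)$. By (4), $K=\mathrm{supp}(Bx(v))$ belongs to $\mathcal K(v)$. Since $x(v)$ is constant on each block of $K$, we may use the same piece in (3) for all indices of a block. By (ii), this yields an element of $\mathcal M_s(v)$. Finally, the inclusion in (i) implies $\mathcal M_s(w)\subseteq\mathcal M_s(v)$ for $w\in W$, and these two local inclusions give upper semicontinuity. □

Thus every assertion of [6, Theorem 1] holds for $\mathcal M_s$, and every assertion other than symmetry and positive semidefiniteness holds for $\mathcal M$.

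**Remark 1.** We have $\mathcal M(v)\ne\mathcal M_s(v)$ if and only if $\lambda_1>0$ and $x_j(v)=x_{j+1}(v)\in\{\lambda_1,-\lambda_1\}$ for some $j$. Indeed, by (ii), a nonsymmetric element requires $\theta_j\ne\theta_{j+1}$ for some $j\notin K$, and then $x_j(v)=x_{j+1}(v)$ lies in two pieces. Conversely, at such a tie one may take $K=\mathrm{supp}(Bx(v))$ and $\theta_j\neq\theta_{j+1}$. These ties are the case missed in [6], where $\theta$ is inferred to be constant on each block. At all other points the theorem is correct as printed.

**Remark 2.** The matrix used for computation in [6, (20)–(22)] takes $K=\{j\mid |z_j(v)|=\lambda_2\}$, and $\theta_i=0$ exactly when $|x_i(v)|\le\lambda_1$. Here $\theta_i$ depends only on $x_i(v)$, so for $\lambda_1>0$ this matrix lies in $\mathcal M_s(v)$. The algorithm of [6] is therefore unaffected by Example 1. To cover the same rule when $\lambda_1=0$, enlarge the right side of (3) by admitting $\{0\}$ as a piece of slope $0$. The proof of Theorem 1 is unchanged.

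Semismoothness also requires directional differentiability, which the theorem supplies.

**Corollary 1.** *For every $v\in\Re^n$ and all sufficiently small $h\in\Re^n$,*
$$\mathrm{Prox}_p(v+th)-\mathrm{Prox}_p(v)=t\big(\mathrm{Prox}_p(v+h)-\mathrm{Prox}_p(v)\big),\qquad\forall t\in[0,1].$$

*Proof.* Let $v+h$ lie in a ball about $v$ contained in $W$. The left side divided by $t$ is continuous in $t\in(0,1]$. By Theorem 1, it takes values in the finite set $\{Mh\mid M\in\mathcal M(v)\}$. Hence it is constant. □

The Lipschitz map $\mathrm{Prox}_p$ is thus directionally differentiable, and its linearization error in (1) vanishes. So, for every $\gamma>0$, it is $\gamma$-order semismooth with respect to both $\mathcal M$ and $\mathcal M_s$, in the sense of [6, Definition 1].

## 4 Convergence of the semismooth Newton method

In this section we check that $\mathcal M_s$ suffices for the convergence result [6, Theorem 3]. Given $A\in\Re^{m\times n}$, $b\in\Re^m$, $\tilde x\in\Re^n$ and $\sigma>0$, the augmented Lagrangian subproblem of [6] minimizes a function $\Psi$ with gradient
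$$\nabla\Psi(y)=y+b-A\,\mathrm{Prox}_{\sigma p}(\tilde x-\sigma A^Ty).$$
Proximal mappings are monotone and nonexpansive. Hence $\Psi$ is strongly convex with modulus $1$, and $\nabla\Psi$ is Lipschitz with constant $L:=1+\sigma\|A\|_2^2$. Let $\bar y$ be the minimizer of $\Psi$, and let $\mathcal M_s$ now be formed for the regularizer $\sigma p$.

---

**Algorithm SSN** [6]. Fix $\mu\in(0,1/2)$, $\bar\eta,\delta\in(0,1)$, $\tau\in(0,1]$ and $y^0\in\Re^m$. For $k=0,1,\dots$, put $g^k=\nabla\Psi(y^k)$ and proceed as follows.

**Step 1.** Choose $M_k\in\mathcal M_s(\tilde x-\sigma A^Ty^k)$ and put $V_k=I_m+\sigma AM_kA^T$. Solve $V_kd=-g^k$ exactly, or by conjugate gradients started at zero (as in [7]), to obtain $d^k$ whose residual $r^k=V_kd^k+g^k$ satisfies $\|r^k\|\le\min(\bar\eta,\|g^k\|^{1+\tau})$.

**Step 2.** Put $y^{k+1}=y^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $\Psi(y^k+\alpha d^k)\le\Psi(y^k)+\mu\alpha\langle g^k,d^k\rangle$.

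---

**Theorem 2.** *The iterates converge to $\bar y$, and $\|y^{k+1}-\bar y\|=O(\|y^k-\bar y\|^{1+\tau})$.*

*Proof.* We suppress the index $k$ and write $h=y-\bar y$. Convergence follows from the usual Armijo argument. By Theorem 1(ii), $I_m\preceq V\preceq LI_m$. Both ways of computing $d$ give $\langle r,d\rangle=0$, so
$$-\langle g,d\rangle=\langle d,Vd\rangle\ge\|d\|^2.$$
Bounding the minimum in Step 1 by a weighted geometric mean gives $\|r\|\le c\|g\|$ with $c=\bar\eta^{\tau/(1+\tau)}<1$. Hence $\|d\|\ge(1-c)\|g\|/L$. For $0<\alpha\le1/L$,
$$\Psi(y+\alpha d)-\Psi(y)\le\alpha\langle g,d\rangle+\tfrac L2\alpha^2\|d\|^2\le\tfrac\alpha2\langle g,d\rangle .$$
Thus $\alpha_k\ge\delta/L$, and each step lowers $\Psi$ by at least a fixed positive multiple of $\|g\|^2$. As $\Psi$ is bounded below, $\|h\|\le\|g\|\to0$.

For large $k$, Theorem 1(i) at $\tilde x-\sigma A^T\bar y$ gives $g=Vh$. Therefore
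$$\|h+d\|=\|V^{-1}r\|\le\|r\|\le(L\|h\|)^{1+\tau}. \tag{5}$$
Corollary 1 gives $\nabla\Psi(\bar y+th)=tg$ for $t\in[0,1]$, so $\Psi(y)-\Psi(\bar y)=\frac12\langle g,h\rangle$. Consequently,
$$\Psi(y+d)-\Psi(y)-\mu\langle g,d\rangle\le\tfrac L2\|h+d\|^2-\mu\langle g,h+d\rangle-\big(\tfrac12-\mu\big)\langle g,h\rangle .$$
By (5), the first two terms on the right are $O(\|h\|^{2+\tau})$, whereas $\langle g,h\rangle\ge\|h\|^2$. So $\alpha_k=1$ for all large $k$, and (5) is the asserted rate. □

With exact solves, (5) shows that $\bar y$ is reached in finitely many steps. This behavior is familiar for strongly convex piecewise quadratic functions; see, e.g., [9].

## 5 Conclusion

The exact local linearization of the fused lasso proximal mapping comes from the orthogonality of the two increments in (2). This gives a proof of the main theorem of [6], for all $\lambda_1,\lambda_2\ge0$, that needs neither a sensitivity theorem nor a chain rule. The symmetry assertion requires the thresholding slopes to agree within each fused block. That restriction is necessary, and the matrices used in the algorithm of [6] already satisfy it.
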